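# MINIMIZABLE METRICS AND LIPSCHITZ EXTENSION WITHOUT LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complete metric spaces $X$ from which every Lipschitz map into any Banach space extends to every larger metric space with the same Lipschitz constant. They are described by two conditions: a Helly property of the metric intervals with a common end, and the absence of $K_{3,3}$ in the graph of pairs with no point between them. Extendability to one additional point already suffices, and the extension can always be obtained by averaging at most four values of the map.

The finite spaces in this class are exactly the terminal metrics for which the metric and earthmover relaxations of the minimum 0-extension problem agree on all instances. Adding an orientability condition gives exactly the complete spaces onto which every larger space has a random retraction that is nonexpansive in expectation. This extends the known description of finite minimizable metrics to all complete spaces.

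*Key words:* 0-extension, minimizable metric, Lipschitz extension, tight span, earthmover distance.

## 1. Introduction

Consider a graph $G=(V,E)$ with weights $c:E\to\mathbb Z_+$, and a metric $\mu$ on a set $T\subseteq V$ of terminals. The *minimum 0-extension problem* asks for a map $\gamma:V\to T$ that fixes $T$ and minimizes $\sum c(xy)\mu(\gamma(x),\gamma(y))$. Denote the minimum by $\tau$. The *metric relaxation* minimizes $\sum c(xy)m(x,y)$ over all semimetrics $m$ on $V$ that agree with $\mu$ on $T$. Denote its value by $\tau^*$.

Karzanov and Manoussakis [15] called $\mu$ *minimizable* if $\tau=\tau^*$ for all $G$ and $c$, and asked for a description of these metrics. The answer was found by Karzanov [14] for graph metrics, and by Bandelt, Chepoi and Karzanov [4] for all finite metrics.

A third value lies between these two. For finitely supported probability measures $\nu,\nu'$ on a metric space, let $W(\nu,\nu')$ be the least cost of transporting $\nu$ to $\nu'$. The *earthmover relaxation* [9] assigns a probability measure $\nu_x$ on $T$ to every node, with $\nu_t=\delta_t$ for $t\in T$, and minimizes $\sum c(xy)W(\nu_x,\nu_y)$. Its value $\tau^e$ satisfies

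$$\tau^*\le\tau^e\le\tau. \tag{1.1}$$

The first inequality is closely tied to the extension of Lipschitz maps; see Naor and Rabani [18]. Lee and Naor [17] define the *absolute Lipschitz extendability constant* of a metric space $X$. It is the infimum of the numbers $K$ such that every 1-Lipschitz map from $X$ to a Banach space has a $K$-Lipschitz extension to every metric space containing $X$. For estimates of this constant and of the ratios in (1.1), see [6, 10, 17, 18].

We ask when the extension can be made with no loss at all. Two quite different classes of spaces have this property. The first consists of the hyperconvex spaces of Aronszajn and Panitchpakdi [3], which are nonexpansive retracts of all larger spaces. The second consists of the finite minimizable metrics. To our knowledge the full class has not been described, even among finite spaces. We describe it among all complete spaces. Completeness is a natural assumption, since a Lipschitz map into a Banach space extends to the completion.

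Some terminology is needed. Let $(X,d)$ be a nonempty metric space. Put $d_x=d(x,\cdot)$ and

$$I(x,y)=\{z: d(x,z)+d(z,y)=d(x,y)\},\qquad (y|z)_x=\tfrac12\bigl(d(x,y)+d(x,z)-d(y,z)\bigr).$$

Distinct points $a,b$ are *neighbors*, and $ab$ is an *edge*, if $I(a,b)=\{a,b\}$. The edges form a graph $\Gamma(X)$ on $X$. Our two conditions are as follows.

(1.2) If $o\in X$, $\emptyset\ne Z\subseteq X$ and $\inf_{y,z\in Z}(y|z)_o>0$, then the intervals $I(o,z)$, $z\in Z$, have a common point other than $o$.

(1.3) $\Gamma(X)$ has no subgraph $K_{3,3}$.

**Theorem 1.1.** *For a complete metric space $X$, the following are equivalent.*

(a) *For every metric space $Y\supseteq X$, every Lipschitz map from $X$ to a Banach space extends to $Y$ with the same Lipschitz constant.*

(b) *The same holds whenever $Y-X$ is a single point.*

(c) *$X$ satisfies (1.2) and (1.3).*

(d) *For every metric space $Y\supseteq X$ there are probability measures $\nu_y$ on $X$, $y\in Y$, each supported on at most four points, such that $\nu_x=\delta_x$ for $x\in X$ and $W(\nu_y,\nu_{y'})\le d(y,y')$ for all $y,y'\in Y$.*

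Call a complete space $X$ *minimizable* if for every metric space $Y\supseteq X$ there is a random map $\gamma:Y\to X$ that fixes $X$ and satisfies

$$\mathbf E\,d(\gamma(y),\gamma(y'))\le d(y,y')\qquad\text{for all } y,y'\in Y. \tag{1.4}$$

Each $\gamma(y)$ is required to be a Borel random variable with separable range. For finite $X$ this agrees with the notion in [15], as we explain in Section 3.

Two edges $ab$ and $a_1b_1$ of the same length $\ell$ are *parallel*, at distance $h\ge0$, if

$$d(a,a_1)=d(b,b_1)=h\qquad\text{and}\qquad d(a,b_1)=d(a_1,b)=h+\ell .$$

We call $X$ *orientable* if its edges can be directed so that $a\to b$ implies $a_1\to b_1$ for every such pair.

**Theorem 1.2.** *A complete metric space is minimizable if and only if it satisfies (1.2) and is orientable.*

For finite spaces, Theorem 1.2 is a reformulation of the results of [4, 14]. The class in Theorem 1.1 is larger already in the finite case.

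**Example 1.** Let $X$ be the graph $K_{3,3}$ on $a_1,a_2,a_3$ and $b_1,b_2,b_3$ with the edge $a_3b_3$ deleted. It satisfies (1.2) and (1.3), but it is not minimizable [15]. Add a point $y$ at distance $3/2$ from $a_3,b_3$ and at distance $1$ from the other nodes. The only possible $\nu_y$ in (d) is the uniform measure on $a_1,a_2,b_1,b_2$. So the number four cannot be lowered.

**Example 2.** Let $L_n$ consist of the vectors in $\mathbb Z^n$ whose coordinates all have the same parity, with the maximum norm. Its edges are the pairs at distance 1.

Given $o$ and $Z$ as in (1.2), move each coordinate of $o$ by $\pm1$, towards any $z\in Z$ whose distance from $o$ is attained in that coordinate. These requirements do not conflict, and the resulting point lies in all $I(o,z)$. So (1.2) holds.

If a set of points has a common neighbor and varies in $j$ coordinates, then it has at most $2^j$ elements and exactly $2^{n-j}$ common neighbors. Hence $L_n$ has property (a) precisely for $n\le3$.

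Condition (1.2) has a known form for graphs. For a finite graph it says that the graph is an absolute retract of bipartite graphs, by the characterizations of Bandelt, Dählmann and Schütte [5]. Bénéteau, Chalopin, Chepoi and Vaxès [7] showed that graphs with the pairing property, a relative of (b), are such retracts. Our use of the tight span follows the approach to finite minimizable metrics in [4, 14], where it is a two-dimensional complex. Here the tight span need not be a complex, and the main work is to describe its part outside $X$.

Theorem 1.1 is proved in Section 2 and Theorem 1.2 in Section 3. Section 4 gives consequences for finite and for connected spaces, answers the packing question at the end of [15], and lists open problems.

## 2. Proof of the first theorem

The implication (a)$\Rightarrow$(b) is trivial. For (d)$\Rightarrow$(a), extend a map $f$ by $y\mapsto\int f\,d\nu_y$. It remains to prove (b)$\Rightarrow$(c)$\Rightarrow$(d). Throughout, $X$ is complete.

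A function $p:X\to\mathbb R$ is *feasible* if $p(x)+p(y)\ge d(x,y)$ for all $x,y$. The minimal feasible functions, with the supremum distance $\|p-q\|$, form the *tight span* $\mathcal T$. We use the following standard facts [13, 16].

- Every feasible function dominates a member of $\mathcal T$.
- Each $p\in\mathcal T$ is 1-Lipschitz and satisfies $p(x)=\sup_t\,(d(x,t)-p(t))=\|p-d_x\|$.
- The map $x\mapsto d_x$ identifies $X$ with a subspace of $\mathcal T$. It extends to a 1-Lipschitz map $Y\to\mathcal T$ for every metric space $Y\supseteq X$.
- Any two points of $\mathcal T$ are joined by a geodesic.

The *profile* of a finitely supported measure $\nu$ on $X$ is the function $\hat\nu=\sum_x\nu(x)d_x$. The profile of a probability measure is feasible. Therefore $\hat\nu\le p\in\mathcal T$ implies $\hat\nu=p$.

We shall also use a consequence of completeness.

(2.1) If $o\in X$ and $K\subseteq X$ is nonempty, closed and bounded, then $K$ has a point $x$ that is *maximal from* $o$: no $y\in K-\{x\}$ satisfies $x\in I(o,y)$.

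Indeed, order $K$ by $x\preceq y$ if $x\in I(o,y)$. Along a chain, distances are differences of the bounded function $d_o$. So a chain converges to an upper bound in $K$, and Zorn's lemma applies.

**Claim 1.** *Assume (1.2). If $Z\neq\emptyset$ and $(y|z)_o\ge\eta$ for all $y,z\in Z$, then some $x\in\bigcap_{z\in Z}I(o,z)$ has $d(o,x)\ge\eta$. In particular, any three points have a median, that is, a common point of their three intervals.*

*Proof.* Take $x$ in the intersection that is maximal from $o$. We have $(y|z)_x=(y|z)_o-d(o,x)$ for $y,z\in Z$. If $d(o,x)<\eta$, then (1.2) at $x$ contradicts maximality. A median of $o,y,z$ is obtained from $Z=\{y,z\}$ and $\eta=(y|z)_o$. •

A *square* is a 4-cycle of $\Gamma(X)$, and its *diagonals* are its two pairs of opposite vertices. A diagonal is *thick* if its ends have at least three common neighbors. A square is *thick* if it has a thick diagonal, and *plain* otherwise.

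**Claim 2.** *Assume (1.2).*

(i) *If $ab$ is an edge, then $|d_a-d_b|\equiv d(a,b)$. If $b,b'$ are distinct neighbors of $a$, then $a\in I(b,b')$.*

(ii) *If $b\ne b'$ have a common neighbor, then $I(b,b')$ consists of $b,b'$ and their common neighbors.*

(iii) *Opposite sides of a square are parallel. The edges joining the ends of a thick diagonal to their common neighbors all have the same length.*

(iv) *A plain square $aba'b'$ satisfies $d_a+d_{a'}=d_b+d_{b'}$.*

(v) *If $ab$ and $a_1b_1$ are edges and $d(a,a_1),d(b,b_1)<d(a,b)/4$, then these edges are parallel.*

*Proof.* (i) A median of $a,b,x$ is $a$ or $b$. For $x=b'$ it must be $a$, since $b\notin I(a,b')$.

(ii) Let $a$ be a common neighbor, and put $\ell=d(a,b)$, $\ell'=d(a,b')$. Let $x\in I(b,b')-\{a,b,b'\}$. By (i),

$$d(x,a)=d(x,b)\pm\ell=d(x,b')\pm\ell'.$$

Two minus signs would give $x=a$, and different signs would give $x\in\{b,b'\}$. Hence the distances from $x$ to $b,b',a$ are $\ell',\ell,\ell+\ell'$. This holds for every such $x$. So no point of $I(b,b')$ lies strictly between $x$ and $b$, or strictly between $x$ and $b'$.

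(iii) By (i), each diagonal of a square is as long as either of the two paths along the square between its ends. These equations make opposite sides equal, and then parallel. For a thick diagonal, apply this to the three squares given by three common neighbors.

(iv) Along each side, $d_t$ changes by plus or minus the length of that side. If the identity fails at $t$, it follows that all sides have one length $\ell$, and that $d_t$ equals some $D$ on one diagonal and $D+\ell$ on the other. A median of $t$ and the first diagonal is at distance $D-\ell$ from $t$. By (ii) it is a third common neighbor, a contradiction.

(v) Put $\ell=d(a,b)$, $\ell_1=d(a_1,b_1)$, $h=d(a,a_1)$ and $h'=d(b,b_1)$. Both $h$ and $h'$ are smaller than $\ell$ and $\ell_1$. So (i) gives

$$d(a_1,b)=h+\ell=h'+\ell_1,\qquad d(a,b_1)=h'+\ell=h+\ell_1 .$$

Thus $h=h'$ and $\ell=\ell_1$. •

**Claim 3.** *Condition (b) implies (1.2) and (1.3).*

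*Proof.* Fix a base point $o$. The Lipschitz-free space $\mathcal F(X)$ is the closed span of the evaluations $\delta_x$ in the dual of the space of Lipschitz functions vanishing at $o$. The map $x\mapsto\delta_x$ is an isometry into $\mathcal F(X)$.

We use the following result on supports [1, 2]. Since $X$ is complete, every nonzero $v\in\mathcal F(X)$ has a *support point* $x\ne o$. This means that each neighborhood of $x$ contains the support of a Lipschitz function $g$ with $\langle v,g\rangle\ne0$. As in those papers, one has the following.

(2.2) If $\|v-\delta_y\|+\|v-\delta_z\|=d(y,z)$, then every support point $x\neq o$ of $v$ lies in $I(y,z)$.

Here is a short argument. Put $f^+=d_y$ and $f^-=d(y,z)-d_z$, so that $f^-\le f^+$. Suppose $x\notin I(y,z)$. Then there are a ball $B$ around $x$, avoiding $o$, and numbers $\kappa$ and $\eta>0$ such that $f^-<\kappa-\eta$ and $f^+>\kappa+\eta$ on $B$.

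Let $g$ be 1-Lipschitz and supported in $B$, with $|g|\le\eta$. Let $f_g$ be the pointwise median of $f^-,\kappa+g,f^+$. This function is 1-Lipschitz, and $f_g(z)-f_g(y)=d(y,z)$. Hence

$$\langle v-\delta_y,\ f_g-f_g(o)\rangle=\|v-\delta_y\| .$$

Since $f_g-f_0=g$, we get $\langle v,g\rangle=0$. So $x$ is not a support point, and (2.2) follows.

Now let $r$ be a feasible function on a nonempty subset $A\subseteq X$. The function $\inf_{a\in A}(r(a)+d_a)$ is feasible on $X$, so some $p\in\mathcal T$ satisfies $p\le r$ on $A$. Extending $x\mapsto\delta_x$ to $X\cup\{p\}$, we obtain $v\in\mathcal F(X)$ with $\|v-\delta_a\|\le r(a)$ for $a\in A$.

To prove (1.2), let $\eta>0$ be the infimum occurring there. Put $r(o)=\eta$ and $r(z)=d(o,z)-\eta$ for $z\in Z$. This function is feasible, and the corresponding $v$ has norm $\eta$. By (2.2), a support point of $v$ lies in every $I(o,z)$.

Finally, suppose that $a_1,a_2,a_3$ and $b_1,b_2,b_3$ span $K_{3,3}$ in $\Gamma(X)$. Claim 2 is now available. It shows that the nine edges have one length $\ell$, and that points in the same part are at distance $2\ell$. Take $o=a_1$ and $r\equiv\ell$. Then $v\ne0$, and a support point $x$ lies in all $I(a_i,a_j)$ and $I(b_i,b_j)$, $i\neq j$. Thus $x$ is at distance $\ell$ from all six points, contrary to Claim 2(i). •

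For the rest of this section assume (1.2) and (1.3).

A square $S$ is isometric to $\{0,\ell\}\times\{0,\ell'\}$ with the $\ell_1$-distance. So a probability measure $\nu$ on $S$ has a *mean* $\bar\nu$ in the rectangle $[0,\ell]\times[0,\ell']$. At a corner $u$ we have $\hat\nu(u)=\|\bar\nu-u\|_1$. Hence two probability measures $\nu,\pi$ on $S$ satisfy

$$\max_{u\in S}\,(\hat\nu(u)-\hat\pi(u))=\|\bar\nu-\bar\pi\|_1. \tag{2.3}$$

The same holds on an edge, regarded as $\{0,\ell\}$.

Call a probability measure $\nu$ *admissible*, with *carrier* $S$, if it is supported in $S$ and one of the following holds:

- $S$ is a point or an edge;
- $S$ is a plain square, and $\nu$ is a product measure;
- $S$ is a thick square, and every diagonal of $S$ contained in $\operatorname{supp}\nu$ is thick.

**Claim 4.** *Every $p\in\mathcal T$ is the profile of an admissible measure.*

*Proof.* We may assume $p\notin X$, so that $p>0$. Fix any $o$, and apply (2.1) to the set $\{x:d(o,x)+p(x)=p(o)\}$. This gives a point $a$ with

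$$p(x)>p(a)-d(a,x)\qquad\text{for all }x\ne a. \tag{2.4}$$

Put $\rho=p(a)$ and $e=d_a-p$. Then $|e|\le\rho$, $\sup e=\rho$, and $(t|u)_a\ge(e(t)+e(u))/2$. For $0<\theta<\rho$, define

$$Z_\theta=\{t:e(t)\ge\theta\},\qquad J_\theta=\bigcap_{t\in Z_\theta}I(a,t).$$

Let $M_\theta$ be the set of neighbors of $a$ in $J_\theta$. These sets increase with $\theta$.

Let $x\in J_\theta-\{a\}$ and $s=d(a,x)$. Estimating $d(x,t)-p(t)$ separately for $t\in Z_\theta$ and $t\notin Z_\theta$, we get $p(x)\le\max\{\rho-s,\theta+s\}$. By (2.4),

$$\rho-s<p(x)\le\theta+s. \tag{2.5}$$

So $J_\theta-\{a\}$ stays at distance at least $(\rho-\theta)/2$ from $a$. Since $I(a,x)\subseteq J_\theta$, the set $I(a,x)-\{a\}$ is closed. A point of it that is maximal from $x$ is a neighbor of $a$. Applying (1.2) to $Z_\theta\cup\{t\}$, we conclude that

$$M_\theta\cap I(a,t)\ne\emptyset\qquad\text{whenever } e(t)>-\theta. \tag{2.6}$$

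Suppose that $|M_\theta|\ge3$. Let $t\in Z_\theta$ and $D=d(a,t)$. Take three members $c_1,c_2,c_3$ of $M_\theta$, at distances $\ell_1\ge\ell_2\ge\ell_3$ from $a$. For $i\ne j$ we have $(c_i|c_j)_t=D-\ell_i-\ell_j$. Claim 1 gives a point $a'\in\bigcap_iI(t,c_i)$ with $d(t,a')\ge D-\ell_1-\ell_2$.

Then $a'\in I(c_1,c_2)$, $d(a,a')=\ell_1+\ell_2$, and all three $c_i$ lie in $I(a,a')$. By Claim 2(ii), used twice, $a'$ is a neighbor of all three. So $\ell_1=\ell_2=\ell_3$ by Claim 2(iii).

Thus all members of $M_\theta$ are equally far from $a$, and the same argument applies to the whole set $M_\theta$. It gives a common neighbor $a'\ne a$ of $M_\theta$ in $I(a,t)$. By (1.3), this point depends neither on $t$ nor on $\theta$.

For $x\neq a$ put $g_x=(d_x-d_a)/d(a,x)$. Let $G_\theta$ be the average of $g_c$ over $c\in M_\theta$ if $|M_\theta|\le2$, and let $G_\theta=g_{a'}$ otherwise. Then:

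- $G_\theta\le1$ everywhere;
- $G_\theta(t)\le0$ if $e(t)>-\theta$, by (2.6);
- $G_\theta(t)=-1$ if $e(t)\ge\theta$.

Therefore

$$q:=d_a+\int_0^\rho G_\theta\,d\theta\ \le\ d_a-e=p .$$

Let $\alpha_1,\alpha_2,\alpha_3$ be the lengths of the ranges of $\theta$ in which $M_\theta$ has one, two, and at least three elements. Since the sets are nested, we can write

$$q=d_a+\xi g_b+\zeta g_{b'}+\alpha_3g_{a'},\qquad \xi=\alpha_1+\alpha_2/2,\quad\zeta=\alpha_2/2. \tag{2.7}$$

Here $b$ belongs to all the sets $M_\theta$, and $b'\ne b$ belongs to all those with at least two elements. Terms with zero coefficient are omitted. Note that $\xi+\zeta+\alpha_3=\rho$. It is enough to show that $q$ is the profile of an admissible measure.

If $\alpha_2=\alpha_3=0$, then $p(b)\le\sup(d_b-q)\le|d(a,b)-\rho|$. Now (2.4) gives $\rho<d(a,b)$, and $q$ is the profile of a probability measure on the edge $ab$.

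Otherwise we have a square $S=aba'b'$. When $\alpha_3=0$, we take for $a'$ a median of $b,b',t$, where $t\in Z_\theta$ and $M_\theta=\{b,b'\}$.

Suppose that $S$ is plain. Then $\alpha_3=0$, and $p(b)\le|d(a,b)-\xi|+\zeta$. By (2.4), $\xi<d(a,b)$. Similarly $\zeta<d(a,b')$. By Claim 2(iv), $q$ is the profile of the product measure with mean $(\xi,\zeta)$, the origin being $a$.

Next suppose that $S$ is thick with side $\ell$, and that $\rho\le\ell$. Put masses $\xi/\ell$, $\zeta/\ell$, $\alpha_3/(2\ell)$ on $b,b',a'$, and the remaining mass on $a$. This probability measure has profile $q$. We check that it is admissible.

If $a'$ has positive mass, then $\{a,a'\}$ is thick by construction. If $b'$ has positive mass, then $M_\theta=\{b,b'\}$ for some $\theta$, and we must show that $\{b,b'\}$ is thick. As $S$ is thick, we may assume that $a,a'$ have a third common neighbor $b''$. Some $t\in Z_\theta$ has $b''\notin I(a,t)$, and hence $a'\notin I(a,t)$. A median of $b,b',t$ is then a common neighbor of $b,b'$ different from $a$ and $a'$.

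Finally suppose that $S$ is thick and $\rho>\ell$. We change the base point. We have

$$d_b-q=(\ell-\xi)g_b-\zeta g_{b'}-\alpha_3g_{a'}.$$

Where $g_b=-1$, this is at most $\rho-\ell$. Where $g_b=1$, we have $g_{a'}\ge0$, so it is at most $\ell-\alpha_1$. In view of (2.4), it follows that $p(b)\le\ell-\alpha_1$.

If $s=d(b,x)<\ell$, then by Claim 2(i) the distances from $x$ to $a,a',b'$ are $s+\ell$, $s+\ell$, $s+2\ell$. Hence

$$p(x)\ge q(x)=s+\ell-\alpha_1\ge p(b)+s\qquad\text{whenever } s<\ell. \tag{2.8}$$

For $s\ge\ell$ we have $p(x)>0\ge p(b)-s$. So $b$ also satisfies (2.4), and we can repeat the construction from $b$, with $\rho'=p(b)\le\ell$.

In the new construction, (2.5) gives $p(x)<\rho'+d(b,x)$ for every $x\in J_\theta-\{b\}$. By (2.8), all these points have $d(b,x)\ge\ell\ge\rho'$. So one of the earlier cases occurs. •

Fix an admissible measure $\nu_p$ with profile $p$ for every $p\in\mathcal T$, taking $\nu_x=\delta_x$ for $x\in X$. To compare these measures, we first show that diagonals are isolated.

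**Claim 5.** *Let $\{z,z'\}$ be a diagonal of a square whose shorter side has length $\lambda$. Suppose that an edge or square $S$ contains points $z_1,z_1'$ within $\eta=\lambda/10$ of $z,z'$, respectively. Then $z_1=z$ and $z_1'=z'$.*

*Proof.* No edge has its two ends within $2\eta$ of $z$ and $z'$. Otherwise a common neighbor of $z,z'$ would violate Claim 2(i) for that edge. So $S$ is a square $z_1c_1z_1'c_1'$.

Let $c$ be a median of $z,z',c_1$, and let $c'$ be a median of $z,z',c_1'$. Then $d(c,c_1),d(c',c_1')\le2\eta$ and $d(c,c')\ge d(z,z')-6\eta$. By the first paragraph, neither $c$ nor $c'$ is $z$ or $z'$. So they are distinct common neighbors of $z$ and $z'$.

Suppose that $h=d(z,z_1)>0$. By Claim 2(v), $z_1c_1$ is parallel to $zc$, and $z_1c_1'$ is parallel to $zc'$. The intervals $I(z,z')$, $I(z,c_1)$, $I(z,c_1')$ therefore meet pairwise in points other than $z$, namely $c$, $c'$ and $z_1$. By (1.2) and Claim 2(ii), some neighbor $x$ of $z$ lies in all three.

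Then $d(x,c_1)=d(z,c)+h-d(z,x)$. If $x\ne c$, we also have $d(x,c)=d(z,c)+d(z,x)$. These two distances differ by at least $2\lambda-h$, which exceeds $h=d(c,c_1)$. So $x=c$. In the same way $x=c'$, a contradiction. Thus $z_1=z$, and by symmetry $z_1'=z'$. •

For a square $S$, let $S^+$ consist of $S$ and all common neighbors of its diagonals. For an edge put $S^+=S$.

**Claim 6.** *Fix $p\in\mathcal T-X$. Let $q\in\mathcal T$ be sufficiently close to $p$, and let $S$ be the carrier of $\nu_q$. Then $S$ is an edge or a square, and there are $h\ge0$ and a probability measure $\nu$ on $S$ such that:*

(i) *either $\nu=\nu_p$ and $h=0$, or $\nu_p$ is supported on an edge and $\nu$ is its copy on a parallel edge of $S$ at distance $h$;*

(ii) *$p=\hat\nu+h$ on $S^+$;*

(iii) *if $S$ is a plain square, then $\nu$ is a product measure; if $S$ is a thick square, then $\operatorname{supp}\nu\subseteq\operatorname{supp}\nu_q$.*

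*Proof.* Put $\varepsilon=\|p-q\|$. The constants in $O(\varepsilon)$ depend only on $p$. Let $a,a'$ be two farthest points of $\operatorname{supp}\nu_p$, so that this support lies in $I(a,a')$. For $x\in X$ choose a median $m(x)$ of $a,a',x$. Then

$$\int d(x,m(x))\,d\nu_q=\tfrac12\bigl(q(a)+q(a')-d(a,a')\bigr)\le\varepsilon .$$

Let $\pi$ be the image of $\nu_q$ under $m$. We have $\|\hat\pi-p\|\le2\varepsilon$, and also:

(2.9) if $\pi(z)\ge\kappa>0$, then $\operatorname{supp}\nu_q$ has a point within $\varepsilon/\kappa$ of $z$.

*Case 1: $\{a,a'\}$ is a thick diagonal.* Let $M$ be its set of common neighbors, and let $\ell$ be the length of the edges joining them to $a,a'$. The signed measure $\sigma=\pi-\nu_p$ on $\{a,a'\}\cup M$ has total mass zero. It satisfies

$$\hat\sigma(c)=\ell\,(\sigma(M)-2\sigma(c))\quad(c\in M),\qquad \hat\sigma(a)=\ell\,(\sigma(M)+2\sigma(a')).$$

Sum the first identity over a set of between three and six points of $M$ that includes all atoms of $\sigma$ in $M$. This gives $\sigma(M)=O(\varepsilon)$. Hence all atoms of $\sigma$ are $O(\varepsilon)$.

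By (2.9) and Claim 5, $\{a,a'\}$ is a diagonal of $S$. So $S\subseteq I(a,a')$ and $\pi=\nu_q$. It follows that $\operatorname{supp}\nu_p\subseteq\operatorname{supp}\nu_q$. Take $\nu=\nu_p$ and $h=0$.

*Case 2: $\{a,a'\}$ is a diagonal that is not thick.* Then $I(a,a')$ is a plain square, and $\nu_p$ is a product measure with full support. By (2.3), the mean of $\pi$ is within $O(\varepsilon)$ of that of $\nu_p$. So every side has $\pi$-mass at least $2\kappa$, for some $\kappa>0$ depending only on $p$.

Consequently both ends of some diagonal have $\pi$-mass at least $\kappa$. By (2.9) and Claim 5, $S$ has this diagonal, and so $S=I(a,a')$. Again take $\nu=\nu_p$ and $h=0$.

*Case 3: $aa'$ is an edge.* Write $b=a'$ and $\ell=d(a,b)$. By (2.9), $\operatorname{supp}\nu_q$ has points within $O(\varepsilon)$ of $a$ and of $b$.

If these points are opposite in $S$, a third vertex $x$ of $S$ satisfies $d(a,x)+d(x,b)\le\ell+O(\varepsilon)$. It is then within $O(\varepsilon)$ of $a$ or $b$. So in all cases Claim 2(v) gives an edge of $S$ parallel to $ab$ at distance $O(\varepsilon)$. Choose such an edge $a_1b_1$ at the least distance $h$, and copy $\nu_p$ to it to obtain $\nu$.

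A measure on a side of a square is a product measure. If $S$ is thick, its vertices are at least $\ell$ apart, so $a_1,b_1$ are the two support points found above. This proves (i) and (iii).

For (ii), it is enough to show that

$$d(a,u)=h+d(a_1,u),\qquad d(b,u)=h+d(b_1,u)\qquad(u\in S^+). \tag{2.10}$$

These equalities hold at $a_1$ and $b_1$. They pass along any edge longer than $h$. Indeed, by Claim 2(i) the difference $d_a-d_{a_1}$ either stays constant along an edge or changes by twice its length, while it is bounded by $h$ in absolute value. The same holds for $d_b-d_{b_1}$.

This proves (2.10), unless $S=a_1b_1b_2a_2$ is a square with $w=d(a_1,a_2)\le h$. Such a square is plain, so $S^+=S$. By Claim 2(v) and (i), its side $a_2b_2$ is parallel to $ab$ at distance $h\pm w$. The choice of $h$ forces the plus sign, and (2.10) follows. •

We can now finish the proof. In the situation of Claim 6 we assert that

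$$W(\nu,\nu_q)\le\max_{u\in S^+}\,(\hat\nu(u)-q(u)). \tag{2.11}$$

On an edge or a plain square, couple the measures coordinate by coordinate and use (2.3).

On a thick square with side $\ell$, linear programming duality gives $W(\nu,\nu_q)=\int f\,d(\nu-\nu_q)$ for an extreme 1-Lipschitz function $f$ on $S$, taken modulo constants. Such an $f$ changes by $\pm\ell$ along each side. So it is either $d_u$ for some $u\in S$, or one of the two functions that alternate around $S$.

If $\operatorname{supp}\nu_q=S$, both diagonals are thick. Their additional common neighbors $u\in S^+$ realize both alternating functions as $d_u$. Otherwise both measures lie on a path with three vertices. There each alternating function agrees, up to a constant, with some $d_u$, $u\in S$. This proves (2.11).

By Claim 6 and (2.11),

$$W(\nu_p,\nu_q)\le h+W(\nu,\nu_q)\le\max_{u\in S^+}\,(p(u)-q(u))\le\|p-q\| .$$

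For $p=d_x$ and any $q$, we have directly $W(\delta_x,\nu_q)=q(x)=\|p-q\|$. Thus for every $p\in\mathcal T$, the inequality $W(\nu_p,\nu_q)\le\|p-q\|$ holds for all $q$ in some neighborhood of $p$.

In particular, $p\mapsto\nu_p$ is continuous. Along a geodesic $(p_s)$ parametrized by length, the set of $s$ with $W(\nu_{p_0},\nu_{p_s})\le s$ is closed. By the local inequality, its maximum is the length of the geodesic. So the map is 1-Lipschitz on $\mathcal T$. Composing it with a 1-Lipschitz map $Y\to\mathcal T$ that fixes $X$ gives (d). Theorem 1.1 is proved. ••

## 3. Random 0-extensions

We prove Theorem 1.2. Suppose first that $X$ is minimizable. The formula $y\mapsto\mathbf E f(\gamma(y))$ extends Banach-valued Lipschitz maps without loss. So (1.2) holds by Theorem 1.1.

For each edge $ab$, adjoin to $X$ the function $y_{ab}=(d_a+d_b)/2$, with the supremum distance. By (1.4), $\gamma(y_{ab})$ lies almost surely in $I(a,b)=\{a,b\}$. Direct the edge towards this point.

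If $ab$ and $a_1b_1$ are parallel at distance $h$, then $\|y_{ab}-y_{a_1b_1}\|\le h$. Corresponding ends of these edges are at distance $h$, and the other two pairs are farther apart. So (1.4) forces the two edges to be directed consistently, almost surely. Every finite set of orientation constraints can therefore be satisfied. By compactness, all of them can.

For finite $X$, these arguments use only finite spaces $Y$. By linear programming duality, (1.4) for all finite $Y$ is the same as $\tau=\tau^*$ for all $G$ and $c$. Together with the converse below, this shows that our definition agrees with that of [15].

Conversely, assume (1.2) and fix a consistent orientation. Every square then has a source and an opposite sink.

**Claim 7.** *A thick diagonal of a square consists of its source and its sink.*

*Proof.* Suppose that $b,b'$ have common neighbors $a,a',a''$, with $a\to b$ and $a\to b'$. The squares $aba'b'$ and $aba''b'$ show that both $a'$ and $a''$ are sinks in the square $a'ba''b'$. This is impossible. •

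Hence no square has two thick diagonals. In particular, (1.3) holds, and the measures $\nu_p$ of Section 2 are available. By Claim 7, each of them is either supported on a directed path in its carrier, or is a product measure with full support on a plain square.

Choose $\omega\in(0,1)$ uniformly. Given a probability measure $\nu$ on an edge or square $S$, put the origin at the source of $S$. Define $\gamma_\omega(\nu)\in S$ as follows.

(3.1) A coordinate with range $\{0,\ell\}$ is given the value $\ell$ exactly when the corresponding coordinate of $\bar\nu$ exceeds $\omega\ell$.

For a measure on a directed path this is a quantile along the path, so it does not depend on the choice of $S$. Also put $\gamma_\omega(\delta_x)=x$. For two measures on the same $S$,

$$\mathbf E\,d(\gamma_\omega(\nu),\gamma_\omega(\pi))=\|\bar\nu-\bar\pi\|_1. \tag{3.2}$$

Put $\gamma(p)=\gamma_\omega(\nu_p)$. Its distribution has profile $p$. On a directed path the distribution is $\nu_p$ itself. On a plain square it has the same mean, and Claim 2(iv) applies. So $\mathbf E\,d(x,\gamma(q))=q(x)=\|d_x-q\|$ for $x\in X$.

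For $p\notin X$ and $q$ near $p$, Claim 6, (3.2) and (2.3) give

$$\mathbf E\,d(\gamma(p),\gamma(q))\le h+\max_{u\in S}\,(\hat\nu(u)-q(u))\le\|p-q\| .$$

The geodesic argument of Section 2 extends this inequality to all $p,q\in\mathcal T$. Composing $\gamma$ with a 1-Lipschitz map $Y\to\mathcal T$ that fixes $X$ proves (1.4). ••

## 4. Consequences and open problems

For finite metrics, Theorem 1.1 reduces an assertion about all networks to networks with a single nonterminal node.

**Statement 4.1.** *For a finite metric space $(T,\mu)$, the following are equivalent.*

(i) *$\tau^*=\tau^e$ for all $G$ and $c$.*

(ii) *$\tau^*=\tau$ whenever $|V-T|=1$.*

(iii) *Every vertex of the polyhedron of feasible functions on $T$ has the form $\mu(t,\cdot)$.*

(iv) *$(T,\mu)$ satisfies (1.2) and (1.3).*

*When these conditions hold, the tight span has dimension at most three. For rational $\mu$ they can be tested in polynomial time.*

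*Proof.* Applying Theorem 1.1(d) to an optimal semimetric, with points at distance zero identified, gives (iv)$\Rightarrow$(i). With one nonterminal node we have $\tau^e=\tau$, so (i)$\Rightarrow$(ii).

Each vertex of the polyhedron is the unique minimizer of a linear function with nonnegative integer coefficients. Using these as the weights of a star gives (ii)$\Rightarrow$(iii). Under (iii), every feasible function dominates the profile of a probability measure. Averaging against this measure gives Theorem 1.1(b), and hence (iv).

The dimension bound follows from Claim 4.

For finite spaces, (1.2) is equivalent to the existence of medians together with the Helly property of each family $\{I(o,z)-\{o\}:z\ne o\}$. By Berge and Duchet [8], a finite family has the Helly property if and only if, for any three elements, the members containing at least two of them have a common element. All these conditions, and (1.3), can be checked by enumeration. •

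Thus a finite metric is minimizable exactly when it is orientable and the metric relaxation is exact with one nonterminal node.

At the other extreme, connected spaces give no new examples.

**Statement 4.2.** *A connected complete metric space has property (a) if and only if it is hyperconvex.*

*Proof.* Hyperconvexity is equivalent to $X=\mathcal T$ [13, 16], which implies (a). Conversely, assume (a). For an edge $ab$, the continuous function $d_a-d_b$ would take exactly two values. So there are no edges, and Claim 4 gives $\mathcal T=X$. •

The last question in [15] asks whether 0-extensions of a minimizable metric can be packed with integer coefficients into any metric whose circuits have even length. The rounding (3.1) answers it. The argument is close in spirit to Hirai's use of tight spans for metric packing [12].

**Statement 4.3.** *Let $\mu$ be the distance function of a finite connected graph with unit lengths on $T$, and let $\mu$ be minimizable. Let $m$ be an integer semimetric on a finite set $V\supseteq T$ in which every circuit has even length. Suppose $m=k\mu$ on $T$, where $k$ is a positive integer. Then there are maps $\gamma_1,\dots,\gamma_k:V\to T$ fixing $T$ such that*

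$$\sum_{i=1}^k\mu(\gamma_i(x),\gamma_i(y))\le m(x,y)\qquad(x,y\in V).$$

*The assertion fails for some minimizable integer metrics that are not graph metrics.*

*Proof.* We may assume that $|T|\ge2$, and that $m$ is minimal among the semimetrics satisfying the hypotheses. We show that $p_x=m(x,\cdot)/k$, restricted to $T$, belongs to $\mathcal T$.

Otherwise, by parity, some $t\in T$ satisfies

$$m(t,x)+m(x,u)\ge m(t,u)+2\qquad\text{for all }u\in T.$$

If $m(t,x)=1$, every other terminal has this property too. So we may assume $m(t,x)\ge2$. Shorten the pair $tx$ by 2 and pass to shortest path distances. This preserves the hypotheses, contrary to minimality.

For an edge $ab$ of the graph,

$$k\,\frac{p_x(a)-p_x(b)+1}{2}=\frac{m(x,a)-m(x,b)+m(a,b)}{2},$$

which is an integer. So all thresholds in (3.1) are multiples of $1/k$. Let $\gamma_i(x)=\gamma_\omega(\nu_{p_x})$ with $\omega=(2i-1)/(2k)$. The required sum is $k$ times the expected distance. It is therefore at most $k\|p_x-p_y\|\le m(x,y)$.

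For the last assertion take $T=\{0,1,3\}$ and $V=\{0,1,2,3\}$ on the real line, with $k=1$. The metric on $T$ is minimizable and all circuits are even. But no terminal is within distance 1 of both 1 and 3. •

Our theorems concern the constant 1 only, and give no new bounds on the ratios in (1.1) for general metrics. We mention three questions that they leave open.

1. Is Theorem 1.1 stable for graph metrics? That is, does extendability to one point with a constant sufficiently close to 1 force (1.2) and (1.3)?

2. Which spaces have property (a) when the target is restricted to Hilbert spaces, or to $L_1$-spaces? Claim 3 uses the Lipschitz-free space in an essential way.

3. The class in Statement 4.1 contains non-orientable graphs, for which the minimum 0-extension problem is NP-hard [14]; see [11] for the full classification. What is the largest ratio $\tau/\tau^*$ in this class?

## REFERENCES

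1. R.J. Aliaga and E. Pernecká, Supports and extreme points in Lipschitz-free spaces, *Rev. Mat. Iberoam.* **36** (2020) 2073–2089.

2. R.J. Aliaga, E. Pernecká, C. Petitjean and A. Procházka, Supports in Lipschitz-free spaces and applications to extremal structure, *J. Math. Anal. Appl.* **489** (2020) 124128.

3. N. Aronszajn and P. Panitchpakdi, Extension of uniformly continuous transformations and hyperconvex metric spaces, *Pacific J. Math.* **6** (1956) 405–439.

4. H.-J. Bandelt, V. Chepoi and A.V. Karzanov, A characterization of minimizable metrics in the multifacility location problem, *European J. Combin.* **21** (2000) 715–725.

5. H.-J. Bandelt, A. Dählmann and H. Schütte, Absolute retracts of bipartite graphs, *Discrete Appl. Math.* **16** (1987) 191–215.

6. G. Basso, Absolute Lipschitz extendability and linear projection constants, *Studia Math.* **264** (2022) 335–359.

7. L. Bénéteau, J. Chalopin, V. Chepoi and Y. Vaxès, ABC(T)-graphs: an axiomatic characterization of the median procedure in graphs with connected and $G^2$-connected medians, *Discrete Appl. Math.* (2024).

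8. C. Berge and P. Duchet, A generalization of Gilmore's theorem, in *Recent Advances in Graph Theory* (Academia, Prague, 1975) 49–55.

9. C. Chekuri, S. Khanna, J. Naor and L. Zosin, A linear programming formulation and approximation algorithms for the metric labeling problem, *SIAM J. Discrete Math.* **18** (2004) 608–625.

10. Q. Chen and W. Zhu, Almost tight hardness of approximation for 0-extension, arXiv:2611.33928 (2026).

11. H. Hirai, Discrete convexity and polynomial solvability in minimum 0-extension problems, *Math. Programming* **155** (2016) 1–55.

12. H. Hirai, Metric packing for $K_3+K_3$, *Combinatorica* **30** (2010) 295–326.

13. J.R. Isbell, Six theorems about injective metric spaces, *Comment. Math. Helv.* **39** (1964) 65–76.

14. A.V. Karzanov, Minimum 0-extensions of graph metrics, *European J. Combin.* **19** (1998) 71–101.

15. A.V. Karzanov and Y. Manoussakis, Minimum $(2,r)$-metrics, graph partitions and multiflows, Rapport de Recherche 958, LRI, Université Paris-XI (1995).

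16. U. Lang, Injective hulls of certain discrete metric spaces and groups, *J. Topol. Anal.* **5** (2013) 297–331.

17. J.R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, *Invent. Math.* **160** (2005) 59–95.

18. A. Naor and Y. Rabani, On Lipschitz extension from finite subsets, *Israel J. Math.* **219** (2017) 115–161.
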